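# A SHORT PROOF OF GEOFFRION'S THEOREMS ON BI-CRITERION PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Geoffrion showed that a continuous increasing function of two continuous concave criteria can be maximized over a compact convex set by searching among the maximizers of weighted sums of the criteria. We prove this reduction from the fact that convex sets are connected, using neither a separation theorem nor efficient points. One further two-line lemma yields his two companion theorems. The first evaluates the best utility available at each weight. The second makes that utility quasiconcave in the weight, provided the utility function is increasing and quasiconcave on the convex hull of the admissible payoffs. His results on changes of scale follow for continuous, strictly increasing changes that keep the criteria concave.

---

Our subject is Geoffrion's reduction [4] of the program

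$$\underset{x\in X}{\text{Maximize}}\quad h(f_1(x),f_2(x)) \tag{1}$$

to the one-parameter family

$$\underset{x\in X}{\text{Maximize}}\quad \varphi_\alpha(x)\equiv\alpha f_1(x)+(1-\alpha)f_2(x),\qquad 0\le\alpha\le1. \tag{P$\alpha$}$$

Here $X$ is compact and convex, the $f_i$ are continuous and concave, and $h$ is continuous and increasing. The reduction itself is Theorem 1 of [4]. Theorem 2 there makes it computable, and Theorem 3 shortens the search when $h$ is quasiconcave. We prove all three at full strength and keep their numbers.¹ No result from the literature is invoked.

¹ All comparisons are with the 1965 working paper. We have not examined the proofs in the journal version.

### Motivation

The usual proof of Theorem 1, which is the one in [4], first finds an efficient optimum of (1). It then appeals to the theorem that an efficient point maximizes a weighted sum [2, Ch. 3; 7]. Proving that theorem means constructing a convex set in payoff space, separating a point from it, and checking the signs of the normal vector. Lemma 1 below replaces all of these steps by two uses of the definition of connectedness.

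In [4], Theorem 2 occupies five lemmas, and Theorem 3 rests on a theorem of the alternative for linear inequalities. Shorter routes are available once some convex analysis is in place. For Theorem 2 one can identify the optimal payoffs with subgradients of the optimal value of (P$\alpha$) and use the limit properties of one-sided derivatives [10, §§23–24]. For Theorem 3 one can describe the tradeoff curve as a concave function of the level of one criterion, in the spirit of [1, 5]. Our proofs need neither auxiliary function. They only compare values of the criteria.

The devices we use are old. Covering a connected set by two closed sets is the method of the elementary minimax proofs of Wu [11], Joó [6] and Komiya [9], and Lemma 1 applies that method to the solution sets of (P$\alpha$). The monotonicity in Lemma 2 is Geoffrion's Lemma 6. Fornasier, Klemenc and Scagliotti [3] and Klemenc and Scagliotti [8] use it, much as we do, to confine non-uniqueness of the optimal payoff to the jumps of a monotone function. The affineness step in Theorem 2 and the comparison with a chord in Theorem 3 are also Geoffrion's. What we contribute is a derivation in which these few observations suffice.

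## DEVELOPMENT

Write $f=(f_1,f_2)$, and order vectors componentwise. The standing assumptions are those of [4]:

- $X\subset E^n$ is non-empty, compact and convex.
- $f_1$ and $f_2$ are continuous and concave on $X$.
- $h$ is continuous on $f[X]$ and *increasing* there, meaning that $y\ge y'$ implies $h(y)\ge h(y')$.

Let $X^*(\alpha)$ be the solution set of (P$\alpha$). It is non-empty, compact and convex, so we may define

$$H(\alpha)=\max_{x\in X^*(\alpha)}h(f(x)). \tag{2}$$

The graph $G=\{(\alpha,x):x\in X^*(\alpha)\}$ is compact, since it is cut out of $[0,1]\times X$ by the closed conditions $\varphi_\alpha(x)\ge\varphi_\alpha(z)$, $z\in X$.

**Lemma 1:** For every $z\in X$ there are $\alpha\in[0,1]$ and $x\in X^*(\alpha)$ with $f(x)\ge f(z)$.

**Proof:** For $i=1,2$ put

$$C_i=\{x\in X:f_i(x)\ge f_i(z)\},\qquad A_i=\{\alpha\in[0,1]:X^*(\alpha)\text{ meets }C_i\}.$$

A point worse than $z$ in both criteria solves no (P$\alpha$). Hence $C_1\cup C_2$ contains every $X^*(\alpha)$, and $A_1\cup A_2=[0,1]$. Each $A_i$ is closed, being the projection of the compact set $G\cap([0,1]\times C_i)$. Also $1\in A_1$ and $0\in A_2$. Since $[0,1]$ is connected, some $\alpha$ lies in $A_1\cap A_2$.

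For this $\alpha$, the connected set $X^*(\alpha)$ is covered by the closed sets $C_1,C_2$ and meets both. It therefore meets $C_1\cap C_2$. ∎

**Theorem 1:** $H$ attains its maximum on $[0,1]$, and this maximum is the optimal value of (1). Consequently, if $\alpha^*$ maximizes $H$, every $x\in X^*(\alpha^*)$ with $h(f(x))=H(\alpha^*)$ solves (1).

**Proof:** By compactness (1) has a solution $z$, and clearly $H\le h(f(z))$ on $[0,1]$. For the $\alpha$ and $x$ of Lemma 1 we have $H(\alpha)\ge h(f(x))\ge h(f(z))$. ∎

*Remark:* Convexity and concavity were used only to make each $X^*(\alpha)$ connected. Theorem 1 thus holds for continuous criteria on any non-empty compact $X$ for which these sets are connected.

### Computing $H(\alpha)$

A point $x\in X$ is *efficient* if $z\in X$ and $f(z)\ge f(x)$ imply $f(z)=f(x)$. An *optimal solution function* is any selection $x^*(\alpha)\in X^*(\alpha)$, $0\le\alpha\le1$.

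Given such a function and $\alpha<1$, let $x^+=x^+(\alpha)$ be the limit of $x^*(\beta_k)$ along some sequence $\beta_k\to\alpha$ with $\beta_k>\alpha$. For $\alpha>0$, define $x^-=x^-(\alpha)$ in the same way with $\beta_k<\alpha$. Such limits exist by compactness, and any choice will do. Where $x^*$ has one-sided limits, $x^\pm$ are those limits.

**Theorem 2:**

A. If $X^*(\alpha)=\{x\}$, then $H(\alpha)=h(f(x))$.

B. If $\alpha$ is $0$ or $1$ and $x\in X^*(\alpha)$ is efficient, then $H(\alpha)=h(f(x))$.

C. Suppose one of the $f_i$ is constant on every segment of $X$ on which it is affine. Then $H(\alpha)=h(f(x))$ whenever $0<\alpha<1$ and $x\in X^*(\alpha)$.

D. For every optimal solution function $x^*$:

1. $H(\alpha)=h(f(x^*(\alpha)))$ wherever $x^*$ is continuous;
2. $H(0)=h(f(x^+(0)))$;
3. $H(1)=h(f(x^-(1)))$;
4. for $0<\alpha<1$,

$$H(\alpha)=\max_{0\le t\le1}h\big(f(tx^-+(1-t)x^+)\big)=\max_{0\le t\le1}h\big(tf(x^-)+(1-t)f(x^+)\big). \tag{3}$$

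In [4], part D assumes that $x^*$ has only finitely many discontinuities, all of them simple. That assumption is not needed. The proof uses one lemma.

**Lemma 2:** If $\alpha<\beta$, $x\in X^*(\alpha)$ and $x'\in X^*(\beta)$, then $f_1(x)\le f_1(x')$ and $f_2(x)\ge f_2(x')$.

**Proof:** The affine function $L(\gamma)=\varphi_\gamma(x')-\varphi_\gamma(x)$ satisfies $L(\alpha)\le0\le L(\beta)$. It is therefore non-decreasing, and $L(0)\le0\le L(1)$, which is the assertion. ∎

**Proof of Theorem 2:** Part A is the definition of $H$. For the rest, fix an optimal solution function. Since $G$ is closed, $x^\pm\in X^*(\alpha)$. Passing to the limit in Lemma 2 gives, for every $x\in X^*(\alpha)$,

$$f_1(x^-)\le f_1(x)\le f_1(x^+),\qquad f_2(x^-)\ge f_2(x)\ge f_2(x^+), \tag{4}$$

where the inequalities involving $x^-(0)$ or $x^+(1)$ are omitted.

*The endpoints.* On $X^*(0)$ the criterion $f_2$ is constant. By (4), then, $f(x^+)\ge f(x)$ for all $x\in X^*(0)$, and equality holds if $x$ is efficient. This proves D2, and B for $\alpha=0$. The case $\alpha=1$ is symmetric.

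*The interior.* Let $0<\alpha<1$. On the convex set $X^*(\alpha)$, the concave functions $\alpha f_1$ and $(1-\alpha)f_2$ have a constant sum. Each is thus convex as well, so $f$ is affine on $X^*(\alpha)$.

It follows that $f[X^*(\alpha)]$ is a convex subset of a line $\alpha y_1+(1-\alpha)y_2=\text{const}$. By (4) it is the segment from $f(x^-)$ to $f(x^+)$. This gives the second formula in (3), and affineness gives the first.

Under the hypothesis of C, one criterion is constant on every segment of $X^*(\alpha)$. So is the other, because $\varphi_\alpha$ is constant there. This proves C.

Finally, at a point of continuity whichever of $x^\pm$ are defined equal $x^*(\alpha)$. Thus D1 is contained in D2–D4. ∎

### The case in which $h$ is quasiconcave

The payoffs of the efficient points form the *admissible set*. Let $F$ be its convex hull. In this subsection $h$ is also defined on $F$, and is increasing and quasiconcave there.²

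² The proof in [4] likewise uses that $h$ is increasing on $F$. Monotonicity on $f[X]$ alone would not suffice. Take $X=[0,1]$, $f(x)=(x,-x^2)$ and $h(y)=-y_1-y_2$. No two distinct payoffs are comparable and $h$ is linear, yet $H(0)=H(1)=0$ and $H(1/2)=-1/4$.

**Theorem 3:** Let $h$ be increasing and quasiconcave on $F$. If $\alpha^1<\alpha^0<\alpha^2$ and $x^j\in X^*(\alpha^j)$ for $j=0,1,2$, then

$$h(f(x^0))\ge\min\{h(f(x^1)),\,h(f(x^2))\}. \tag{5}$$

In particular, $h(f(x^*(\alpha)))$ is quasiconcave on $[0,1]$ for every optimal solution function $x^*$.

**Proof:** We may assume that all three points are efficient. This is automatic for a weight in $(0,1)$, where both coefficients of $\varphi_\alpha$ are positive. If $\alpha^1=0$, replace $x^1$ by a maximizer of $f_1$ over $X^*(0)$. The new point is efficient, and the right side of (5) does not decrease. Treat $\alpha^2=1$ symmetrically.

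By Lemma 2, $f_1(x^1)\le f_1(x^0)\le f_1(x^2)$. Hence some point $p=tf(x^1)+(1-t)f(x^2)$, $0\le t\le1$, has $p_1=f_1(x^0)$. Concavity gives $f(tx^1+(1-t)x^2)\ge p$, so the efficiency of $x^0$ forces $p_2\le f_2(x^0)$. Thus $f(x^0)\ge p$. All the payoffs concerned lie in $F$, and so

$$h(f(x^0))\ge h(p)\ge\min\{h(f(x^1)),h(f(x^2))\}.\qquad∎$$

**Corollary 3.1:** Let $h$ be as in Theorem 3, and let $\alpha^1<\alpha^2$ and $x^j\in X^*(\alpha^j)$ for $j=1,2$. If $h(f(x^1))<h(f(x^2))$, no $\alpha<\alpha^1$ maximizes $H$. If $h(f(x^1))>h(f(x^2))$, no $\alpha>\alpha^2$ does.

**Proof:** In the first case, apply (5) at the weights $\alpha<\alpha^1<\alpha^2$, using at $\alpha$ a point that attains $H(\alpha)$. The result is $H(\alpha)\le h(f(x^1))<H(\alpha^2)$. The second case is symmetric. ∎

## EXEMPLARY ALGORITHM

The six algorithms of [4] draw on the theory only through the results just proved. Their common outline is as follows. With the conventions $x^-(0)=x^+(0)$ and $x^+(1)=x^-(1)$, formula (3) holds on all of $[0,1]$.

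**Step 1.** Trace an optimal solution function, evaluate $H$ by (3), and locate a maximizer $\alpha^*$. If $h$ is as in Theorem 3, skip the weights excluded by Corollary 3.1.

**Step 2.** Take a $t$ that attains the maximum in (3) at $\alpha^*$. By Theorem 1, the point $tx^-(\alpha^*)+(1-t)x^+(\alpha^*)$ solves (1).

## EXTENSIONS

Geoffrion also allows each criterion to be rescaled before the weighted sum is formed. Keep the standing assumptions. Let $g_i$ be continuous and strictly increasing on the interval $f_i[X]$, and suppose that $\tilde f_i=g_i\circ f_i$ is concave. Put $g(y)=(g_1(y_1),g_2(y_2))$ and $\tilde h=h\circ g^{-1}$. Let $\tilde X(\alpha)$ be the set of maximizers of $\alpha\tilde f_1+(1-\alpha)\tilde f_2$ over $X$, and let $\tilde H(\alpha)$ be the maximum of $h\circ f$ over $\tilde X(\alpha)$.

The next statement contains Theorems 1A, 2A and 3A of [4], without the differentiability assumed there.

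**Theorem 4:** Theorems 1 and 2 hold with $\tilde f,\tilde h,\tilde X,\tilde H$ in place of $f,h,X^*,H$. If $h$ is increasing and quasiconcave on $F$, then (5) holds for the original $f$ and $h$ whenever $\alpha^1<\alpha^0<\alpha^2$ and $x^j\in\tilde X(\alpha^j)$.

**Proof:** The pair $\tilde f,\tilde h$ satisfies the standing assumptions, and $\tilde h\circ\tilde f=h\circ f$. This proves the first assertion.

Strictly increasing changes of scale preserve efficiency, the inequalities of Lemma 2, and the solution sets at the weights $0$ and $1$. The proof of Theorem 3 uses nothing else about the solution sets, so it applies unchanged with $\tilde X$ in place of $X^*$. ∎
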